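# On Minimax Rates of Off-Policy Evaluation in Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a target policy's long-run average reward from one trajectory of a behavior policy, when part of the state is hidden and the hidden state space is arbitrarily large. Hu and Wager (2023) showed that $O(\varepsilon^{-(2+t_0\zeta)})$ samples suffice for accuracy $\varepsilon$, where $t_0$ is a mixing time and $e^\zeta$ bounds the importance ratios. They also showed that this exponent is optimal for the worst pair of policies. We determine the optimal exponent for every pair. Over models in which the target policy mixes at geometric rate $e^{-1/t_0}$, it is
$$\min_{1<\alpha\le2}\Big\{\frac{\alpha}{\alpha-1}+t_0D_\alpha\Big\},$$
where $D_\alpha$ is a Rényi divergence between the policies. A version of the formula holds around each individual irreducible model, and one estimator attains it without knowing the model or its mixing time. If every policy contracts and the law of the ratios does not depend on the observation, the exponent is instead the solution of $\kappa=2+t_0D_{\kappa/(\kappa-1)}$. In that case we find the minimax risk up to constants, using importance weights whose window is stopped backward in time.

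## 1 Introduction

We study off-policy evaluation in a partially observed Markov decision process (POMDP). A known *behavior* policy generates one trajectory, from which we want to estimate the long-run average reward of a known *target* policy. Both policies act on the current observation. The rest of the state is hidden, and nothing is assumed about its size or about how well the observations reveal it. Micro-randomized trials in mobile health are a standard example.

When the state is observed, one can reweight the data by the ratio of the two stationary distributions (Liu et al., 2018; Kallus and Uehara, 2022), truncating this ratio if it is heavy-tailed (Mehrabi and Wager, 2024). With hidden states, comparable methods need observations that are informative about the state (Uehara et al., 2023; Zhang and Jiang, 2025). Without such assumptions one is left with products of action ratios, whose variance grows exponentially in the number of factors.

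Hu and Wager (2023) showed that mixing alone gives a polynomial rate. Their estimator weights each reward by a fixed number of recent ratios. With $T$ samples its error is of order $T^{-1/(2+t_0\zeta)}$, where $t_0$ is a mixing time and $e^\zeta$ is the largest ratio. They proved a matching lower bound for the worst policies with overlap $\zeta$. This leaves open the best rate for the policies actually at hand. The difference can be large, because one rarely taken action determines $\zeta$, and $\zeta$ enters the exponent multiplied by $t_0$.

We answer this question as follows (see Theorems 2.1 and 2.2):

1. Under geometric mixing of the target policy, the optimal exponent is $\min_{1<\alpha\le 2}\{\alpha/(\alpha-1)+t_0D_\alpha\}$. This holds for every pair of policies, and locally around every irreducible model. A single estimator, whose only input besides the data and the policies is a confidence level, attains it in all these cases.
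2. If every policy contracts and the ratios have the same law at all observations, the minimax error is of exact order $T^{-1/\kappa^\circ}$, where $\kappa^\circ=2+t_0D_{\kappa^\circ/(\kappa^\circ-1)}$. Whenever the ratios take two distinct positive values, the fixed-window estimator is polynomially slower, however its window is chosen.

In Hu and Wager's own model class, these results show that the coefficient of $t_0$ in the optimal exponent is asymptotically a Kullback–Leibler divergence rather than $\zeta$.

Several ingredients of the upper bounds are known. Rényi divergences of order below two appear in the importance-sampling bounds of Metelli et al. (2021), and the Kullback–Leibler divergence in those of Chatterjee and Diaconis (2018). The term $\alpha/(\alpha-1)$ is the usual cost of estimating a mean from $\alpha$ moments (Bubeck et al., 2013). Our first estimator uses logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024), applied to both $R$ and $1-R$ as in Waudby-Smith et al. (2024). It combines windows by a variant of Lepski's (1991) method, which Su et al. (2020) and Hu and Wager also use. Truncated products of ratios, controlled through first moments, appear in Yu's (2015) analysis of eligibility traces and in the algorithms of Zhang and Whiteson (2022) and Guan et al. (2022). Trajectory-dependent truncation is studied by Daley et al. (2023).

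The new steps are the lower bounds and the stopping rule of the second estimator. Like Hu and Wager, we hide a reward behind a long sequence of actions. For randomized targets, the sequences must follow a suitable exponential tilt of the target policy, and the hidden memory that recognizes them must not slow down mixing. The stopping rule is matched to the hard instance: the event that ends the estimator's window is the event that triggers the hidden reward.

Section 2 describes the problem and the estimators and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Appendix A contains two technical proofs, and Appendix B derives the corollaries.

## 2 Off-Policy Evaluation with Hidden States

### 2.1 The Evaluation Problem

Fix finite sets $\mathcal X$ of observations and $\mathcal A$ of actions. A *policy* maps each observation to a distribution on $\mathcal A$. The behavior policy $\mu$ and the target policy $\pi$ are fixed and known.

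A *model* $\mathcal P$ consists of a finite state space $\mathcal S$, a map $x:\mathcal S\to\mathcal X$, an initial distribution, and a law of $(R_t,S_{t+1})$ given $(S_t,A_t)$. Rewards lie in $[0,1]$. We write $r(s,a)$ for the mean reward and $P(s'\mid s,a)$ for the transition probabilities. The data are $(X_t,A_t,R_t)_{t\le T}$, where $X_t=x(S_t)$ and $A_t\sim\mu(\cdot\mid X_t)$. The model, including $\mathcal S$, is unknown.

For a policy $\nu$, let $P_\nu$ be the induced transition matrix on $\mathcal S$ and $\mathbb E_\nu$ the corresponding expectation. For a stochastic matrix $P$, let $\Delta(P)$ be the largest total variation distance between two of its rows. Fix $t_0>0$ and put $\beta=e^{-1/t_0}$.

**Assumption 2.1 (Coverage).** If $\pi(a\mid x)>0$, then $\mu(a\mid x)>0$.

**Assumption 2.2 (Mixing under the target policy).** For some $C\ge1$, we have $\Delta(P_\pi^k)\le C\beta^k$ for all $k\ge0$.

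Assumption 2.1 holds throughout. Under Assumption 2.2, $P_\pi$ has a unique stationary distribution $d_\pi$, and the quantity to be estimated is
$$V=\sum_{s,a}d_\pi(s)\,\pi(a\mid x(s))\,r(s,a).$$
For a class $\mathfrak C$ of models, the minimax risk is
$$\mathcal R_T(\mathfrak C)=\inf_{\hat V}\sup_{\mathcal P\in\mathfrak C}\big(\mathbb E_\mu(\hat V-V)^2\big)^{1/2}.$$

Let $\rho(x,a)=\pi(a\mid x)/\mu(a\mid x)$, with $0/0=0$. Write $\rho_t=\rho(X_t,A_t)$ and $e^\zeta=\max_{x,a}\rho(x,a)$. For $\alpha>1$, the Rényi divergence at $x$ is
$$D_\alpha(x)=\frac1{\alpha-1}\log\sum_a\mu(a\mid x)\rho(x,a)^\alpha .$$
It is nondecreasing in $\alpha$, and strictly increasing if $\rho(x,\cdot)$ takes two distinct positive values. It is at most $\zeta$. As $\alpha\downarrow1$ it tends to the Kullback–Leibler divergence $\mathrm{KL}(x)$ of $\pi(\cdot\mid x)$ from $\mu(\cdot\mid x)$.

The counterpart of $D_\alpha(x)$ for a whole model is defined through the matrix
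$$Q_\alpha(s,s')=\sum_{a:\ \pi(a\mid x(s))>0}\pi(a\mid x(s))\,\rho(x(s),a)^{\alpha-1}P(s'\mid s,a).$$
For $\alpha>1$, the largest row sum of $Q_\alpha^k$ is
$$M_\alpha(k)=\max_s\mathbb E_\mu[(\rho_1\cdots\rho_k)^\alpha\mid S_1=s]\ge1 .$$
With $\operatorname{spr}$ denoting the spectral radius, define
$$D_\alpha(\mathcal P)=\frac{\log\operatorname{spr}(Q_\alpha)}{\alpha-1},\qquad \kappa(\mathcal P)=\min_{1<\alpha\le2}\Big\{\frac\alpha{\alpha-1}+t_0D_\alpha(\mathcal P)\Big\}.\tag{2.1}$$

To express local optimality, we compare $\mathcal P$ with models in which observations and actions evolve exactly as in $\mathcal P$. A *hidden extension* of $\mathcal P$ is a model with states $(s,h)$ in which the observation is $x(s)$ and the first component moves according to $P(s'\mid s,a)$, whatever the value of $h$. Its rewards are arbitrary. Let $\mathfrak E(\mathcal P,C)$ be the class of hidden extensions that satisfy Assumption 2.2 with constant $C$. They all have the same $M_\alpha(k)$ as $\mathcal P$.

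Our second result uses two stronger conditions.

**Assumption 2.3 (Contraction under every policy).** $\Delta(P_\nu)\le\beta$ for every policy $\nu$.

**Assumption 2.4 (Homogeneous ratios).** We have $\pi\ne\mu$, and the law of $\rho(x,A)$ with $A\sim\mu(\cdot\mid x)$ does not depend on $x$.

Assumption 2.3 is the mixing condition of Even-Dar et al. (2005), applied to observation-based policies. Assumption 2.4 holds, for example, when both policies ignore the observation. It also holds when $\mu$ is uniform and $\pi$ is $\epsilon$-greedy with respect to any decision rule.

Under Assumption 2.4 we write $D_\alpha$ for the common value of $D_\alpha(x)$. There is then a unique $\alpha^\circ\in(1,2)$ with
$$\kappa^\circ:=\frac{\alpha^\circ}{\alpha^\circ-1}=2+t_0D_{\alpha^\circ}.\tag{2.2}$$
Indeed, $\alpha/(\alpha-1)$ decreases from $\infty$ to $2$ on $(1,2]$, while $2+t_0D_\alpha$ is continuous, nondecreasing and greater than $2$.

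### 2.2 Estimators

Let $W_{t,k}=\rho_t\rho_{t-1}\cdots\rho_{t-k+1}$. The *fixed-window estimator* of Hu and Wager averages $W_{t,k}R_t$ over $k\le t\le T$. We use two other estimators.

**The max–min estimator.** Given $\delta\in(0,1)$, let
$$J=\lceil\log_2T\rceil,\qquad u=\log\big(4T(J+1)/\delta\big).$$
For nonnegative numbers $z_1,\dots,z_n$, define
$$\operatorname{low}(z)=\max\Big\{0,\ \max_{\lambda\in\{1,2^{-1},\dots,2^{-J}\}}\frac1{\lambda n}\Big(\sum_{i=1}^n\log(1+\lambda z_i)-u\Big)\Big\}.$$
For each $k\le T$, take the $n=\lfloor T/k\rfloor$ consecutive blocks of length $k$. Let $W_i=W_{ik,k}$ be the weight of block $i$ and $Y_i=R_{ik}$ its last reward. Put
$$\underline V_k=\operatorname{low}\big((W_iY_i)_{i\le n}\big),\qquad \overline V_k=1-\operatorname{low}\big((W_i(1-Y_i))_{i\le n}\big).$$
The estimator $\hat V$ is the projection onto $[0,1]$ of
$$\max_{1\le k\le T}\ \min\{\underline V_k,\ \overline V_k,\ \overline V_{k+1},\dots,\overline V_T\}.\tag{2.3}$$

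**The stopped-window estimator.** Under Assumption 2.4, let $\Gamma=T^{1/\alpha^\circ}$ and $K=\lceil t_0\log T\rceil$. For $t\ge K$, extend the window into the past until its weight reaches a threshold that decreases with the window length:
$$\tau_t=K\wedge\min\{k\ge1:W_{t,k}\ge\Gamma\beta^k\},\qquad \tilde V=\frac1{T-K+1}\sum_{t=K}^TW_{t,\tau_t}R_t .\tag{2.4}$$
When recent ratios are large, this rule drops old ratios rather than clipping the weight. Contraction makes the resulting bias exponentially small in the length of the window that is kept.

### 2.3 Minimax Results

We say that a model has *noisy binary rewards* if $R_t\in\{0,1\}$, all $r(s,a)$ lie in $(0,1)$, and $R_t$ is independent of $S_{t+1}$ given $(S_t,A_t)$. Positive constants denoted by $c,c',c_1,c_2$ never depend on $T$ or $\delta$.

**Theorem 2.1 (Optimal exponent around a given model).** *Let $\mathcal P$ satisfy Assumption 2.2, let $P_\pi$ be irreducible, and let $\kappa=\kappa(\mathcal P)$.*

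*(i) For every $C\ge 1$ there is $c$ such that, for all $T\ge2$, all $\delta\in(0,1)$ and every model in $\mathfrak E(\mathcal P,C)$,*
$$|\hat V-V|\le c\,(u\log T/T)^{1/\kappa}$$
*with probability at least $1-\delta$. Consequently $\mathcal R_T(\mathfrak E(\mathcal P,C))\le c'(\log^2T/T)^{1/\kappa}$.*

*(ii) For every $\kappa'\in(0,\kappa)$ there are $C$ and $c$ such that $\mathcal R_T(\mathfrak E(\mathcal P,C))\ge c\,T^{-1/\kappa'}$ for all $T$. If $\mathcal P$ has noisy binary rewards, then for each $T$ this bound already holds for a class of two models, one of which is $\mathcal P$.*

Maximizing over the dynamics gives the exponent of a pair of policies:
$$\bar\kappa=\min_{1<\alpha\le2}\Big\{\frac\alpha{\alpha-1}+t_0\max_xD_\alpha(x)\Big\}.$$

**Corollary 2.1 (Optimal exponent for a given pair of policies).** *Let $\mathfrak M(C)$ be the class of all models satisfying Assumption 2.2 with constant $C$. For every $C$,*
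$$\mathcal R_T(\mathfrak M(C))\le c\,(\log^2T/T)^{1/\bar\kappa}.$$
*For every $\kappa'\in(0,\bar\kappa)$ there is $C$ such that $\mathcal R_T(\mathfrak M(C))\ge c'\,T^{-1/\kappa'}$. Moreover $\bar\kappa\le2+t_0\zeta$, with equality if and only if, at some observation, all ratios lie in $\{0,e^\zeta\}$.*

**Theorem 2.2 (Minimax risk when every policy contracts).** *Let Assumption 2.4 hold, and let $\mathfrak A$ be the class of models satisfying Assumption 2.3. For all sufficiently large $T$,*
$$c_1T^{-1/\kappa^\circ}\le\mathcal R_T(\mathfrak A)\le\sup_{\mathcal P\in\mathfrak A}\big(\mathbb E_\mu(\tilde V-V)^2\big)^{1/2}\le c_2T^{-1/\kappa^\circ}.$$
*For every window length, the fixed-window estimator has worst-case risk at least $c\,T^{-1/(2+t_0D_2)}$ on $\mathfrak A$.*

Hu and Wager assume $\Delta(P_\pi)\le\beta$, $\Delta(P_\mu)\le\beta$ and a stationary start. Let $\mathfrak H$ be the class of models, with rewards in $[0,1]$, that satisfy these conditions.

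**Corollary 2.2 (One-step contraction under both policies).** *Let $\pi\neq\mu$ and $\overline{\mathrm{KL}}=\max_x\mathrm{KL}(x)$. For large $T$,*
$$c_1T^{-1/(2+t_0\overline{\mathrm{KL}})}\le\mathcal R_T(\mathfrak H)\le c_2(\log^2T/T)^{1/\bar\kappa}.$$
*For fixed policies, $\bar\kappa=t_0\overline{\mathrm{KL}}+O(\sqrt{t_0})$ as $t_0\to\infty$.*

**Remark 2.1 (On the size of the exponents).** Take two actions, $\mu=(\frac12,\frac12)$ and $\pi=(\frac34,\frac14)$. The exponents of $1/\varepsilon$ in the sample size are as follows.

| $t_0$ | Earlier bound $2+t_0\zeta$ | Fixed-window limit $2+t_0D_2$ | $\bar\kappa$ | $\kappa^\circ$ |
|---|---|---|---|---|
| 20 | 10.1 | 6.5 | 6.4 | 5.1 |
| 100 | 42.5 | 24.3 | 20.6 | 15.8 |

**Remark 2.2 (On what is not determined).** In the lower bounds of Theorem 2.1 and Corollary 2.1, the constant $C$ depends on $\kappa'$. These results identify the best exponent that can be guaranteed from the mixing rate $\beta$. A fixed prefactor may permit a smaller one, and for $\mathfrak H$ we determine only the leading term in $t_0$. We also do not determine the exponent under Assumption 2.3 without Assumption 2.4.

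## 3 Error Analysis of the Estimators

### 3.1 The Max–Min Estimator

Every window gives one-sided bounds that are correct up to its bias, however heavy-tailed its weights are. Rule (2.3) turns this fact into an oracle inequality. The argument needs neither stationarity nor mixing under $\mu$.

**Proposition 3.1 (Oracle inequality).** *Let Assumption 2.2 hold, and fix $k\le T$ and $\alpha\in(1,2]$. With probability at least $1-\delta$,*
$$|\hat V-V|\le C\beta^{k-1}+5\,M_\alpha(k)^{1/\alpha}(2ku/T)^{1-1/\alpha}.$$

*Proof.* Put $b_j=C\beta^{j-1}$. For a window length $j$, let $Z_i=W_iY_i$, and let $\mathbb E_i$ denote expectation given the history up to and including the first state of block $i$. By a change of measure, $\mathbb E_iW_i=1$, and $\mathbb E_iZ_i$ is the expected $j$-th reward under $\pi$ from that state. Hence
$$|\mathbb E_iZ_i-V|\le b_j,\qquad \mathbb E_iZ_i^\alpha\le M_\alpha(j).\tag{3.1}$$
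The same bounds hold for $W_i(1-Y_i)$, with $1-V$ in place of $V$.

*Step 1: one-sided bounds for all windows.* By (3.1), $\mathbb E_i(1+\lambda Z_i)\le e^{\lambda(V+b_j)}$. Markov's inequality, applied to the product over $i$, gives
$$\sum_i\log(1+\lambda Z_i)\le n\lambda(V+b_j)+u$$
outside an event of probability at most $e^{-u}$. Take a union bound over $j$, $\lambda$ and the two sequences. With probability at least $1-\delta/2$,
$$\underline V_j\le V+b_j\quad\text{and}\quad\overline V_j\ge V-b_j\qquad\text{for all }j\le T.\tag{3.2}$$

*Step 2: the opposite bounds for the window $k$.* Let $n=\lfloor T/k\rfloor$, $M=M_\alpha(k)$ and $\varepsilon=M^{1/\alpha}(u/n)^{1-1/\alpha}$. We claim that, with probability at least $1-\delta/2$,
$$\underline V_k\ge V-b_k-5\varepsilon\quad\text{and}\quad\overline V_k\le V+b_k+5\varepsilon.\tag{3.3}$$
This is immediate if $\varepsilon\ge1$. Otherwise $u<n$, and
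$$\lambda^*=(u/(nM))^{1/\alpha}=u/(n\varepsilon)$$
lies in $[1/T,1]$. So the grid contains some $\lambda\in(\lambda^*/2,\lambda^*]$.

For $z\ge0$,
$$\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+z^\alpha .$$
Therefore $\mathbb E_i(1+\lambda Z_i)^{-1}\le\exp(-\lambda(V-b_k)+\lambda^\alpha M)$. By Markov's inequality, outside an event of probability at most $e^{-u}\le\delta/4$,
$$\underline V_k\ge V-b_k-\lambda^{\alpha-1}M-\frac{2u}{\lambda n}\ge V-b_k-\varepsilon-4\varepsilon .$$
The bound on $\overline V_k$ follows in the same way.

*Step 3: combining the windows.* Assume (3.2) and (3.3). The $k$-th term of the maximum in (2.3) is at least $V-b_k-5\varepsilon$, because $b_j\le b_k$ for $j\ge k$. A term with index $j\ge k$ is at most $\underline V_j\le V+b_k$. A term with index $j<k$ is at most $\overline V_k\le V+b_k+5\varepsilon$. Projection onto $[0,1]$ does not increase the error, and $n\ge T/(2k)$. ∎

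**Proof of Theorem 2.1(i).** We prove a slightly more general statement. Suppose that
$$M_\alpha(k)\le C'e^{(\alpha-1)Dk}\ \text{ for all }k,\qquad \kappa=\frac\alpha{\alpha-1}+t_0D.\tag{3.4}$$
Let $\varepsilon=(u\log T/T)^{1/\kappa}$, which we may assume is less than $1$. Take
$$k=\lceil t_0\log(1/\varepsilon)\rceil\le1+t_0\log T.$$
The finitely many $T$ with $1+t_0\log T>T$ can be absorbed into the constant. We have
$$\beta^k\le\varepsilon,\qquad e^{Dk}\le e^D\varepsilon^{-t_0D},\qquad 2ku/T\le c\,\varepsilon^\kappa .$$
Proposition 3.1 then bounds the error by a constant times
$$\varepsilon+(\varepsilon^{\kappa-t_0D})^{(\alpha-1)/\alpha}=2\varepsilon .$$
Taking $\delta=1/T$ and using $\kappa\ge2$ gives the risk bound.

It remains to check (3.4). The matrix $Q_\alpha$ has the same support as $P_\pi$, so it is irreducible and has a positive Perron eigenvector. Thus (3.4) holds with $D=D_\alpha(\mathcal P)$ at the minimizer in (2.1), with one constant $C'$ for all hidden extensions. ∎

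### 3.2 The Stopped-Window Estimator

Let Assumptions 2.3 and 2.4 hold. Under either $\mu$ or $\pi$, the ratio $\rho_t$ is independent of the history up to $S_t$, so the ratios are i.i.d.

For each possible value $v$ of the ratio, let $\nu_v(\cdot\mid x)$ be $\mu(\cdot\mid x)$ conditioned on $\rho(x,\cdot)=v$. For $v>0$, conditioning $\pi$ gives the same policy. Both processes can therefore be generated by first drawing the ratios and then using the policy $\nu_{\rho_t}$ at time $t$. They differ only in the law of the ratios.

Fix $t$ and read the ratios backward from $t$. Put
$$\theta=\alpha^\circ-1\in(0,1),\qquad \omega=e^\zeta/\beta,\qquad W_k=W_{t,k},\qquad \Psi_k=W_k/\beta^k,$$
with $W_0=\Psi_0=1$. Equation (2.2) is equivalent to $\beta\,\mathbb E_\pi(\rho/\beta)^\theta=1$. Thus $\beta^k\Psi_k^\theta$ is a mean-one martingale under $\pi$. Also, $W_k$ is a mean-one martingale under $\mu$, and it is the density of the $\pi$-law of the $k$ ratios with respect to their $\mu$-law.

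**Lemma 3.1.** *For $y>1$, let $\tau(y)=K\wedge\min\{k:\Psi_k\ge y\}$. Then*
$$\mathbb E_\pi\beta^{\tau(y)}\le y^{-\theta}+\beta^K,\qquad \mathbb E_\mu W_{\tau(y)}^2\le(\omega y)^{1-\theta}.$$

*Proof.* Write $\tau=\tau(y)$. Optional stopping gives $\mathbb E_\pi[\beta^\tau\Psi_\tau^\theta]=1$. Either $\Psi_\tau\ge y$ or $\tau=K$, which proves the first bound. Since $\Psi_\tau\le\omega y$,
$$\mathbb E_\mu W_\tau^2=\mathbb E_\pi W_\tau=\mathbb E_\pi[\beta^\tau\Psi_\tau^\theta\,\Psi_\tau^{1-\theta}]\le(\omega y)^{1-\theta}.\qquad∎$$

**Proof of the upper bound in Theorem 2.2.** Let $w_t=W_{t,\tau_t}$ and $Z_t=w_tR_t$. Note that $\tau_t=\tau(\Gamma)$ and $\mathbb E_\mu w_t=1$.

*Bias.* Consider the finite sequences $v=(v_1,\dots,v_k)$ of positive ratios, listed from the most recent, at which the rule stops. Their probabilities $\mathbb P_\pi(v)$ sum to one. Let $f_v(s)$ be the expected last reward when the policies $\nu_{v_k},\dots,\nu_{v_1}$ are used in turn from state $s$. By Assumption 2.3, $\max f_v-\min f_v\le\beta^{k-1}$.

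The state $S_{t-k+1}$ is independent of $\rho_{t-k+1},\dots,\rho_t$. Applying this to the data and to the stationary target process gives
$$\mathbb E_\mu Z_t=\sum_v\mathbb P_\pi(v)\,\mathbb E_\mu f_v(S_{t-|v|+1}),\qquad V=\sum_v\mathbb P_\pi(v)\sum_sd_\pi(s)f_v(s).$$
By Lemma 3.1 and $\beta^K\le1/T\le\Gamma^{-\theta}$,
$$|\mathbb E_\mu Z_t-V|\le\beta^{-1}\mathbb E_\pi\beta^{\tau(\Gamma)}\le2\beta^{-1}\Gamma^{-\theta}.\tag{3.5}$$

*Covariances at lags $h<K$.* We claim that
$$\operatorname{Cov}(Z_t,Z_{t+h})\le\mathbb E_\mu[w_tw_{t+h}]\le1+(\omega\Gamma\beta^h)^{1-\theta}.\tag{3.6}$$
The first inequality holds because $0\le Z_t\le w_t$. For $h=0$, the second follows from Lemma 3.1.

For $h\ge1$, condition on $\rho_{t+1},\dots,\rho_{t+h}$ and let $W'$ be their product. On the event $\tau_{t+h}\le h$, these ratios determine $w_{t+h}$ and are independent of $w_t$. So this event contributes at most $1$.

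On the complementary event, we may assume $W'>0$, since otherwise $w_{t+h}=0$. Then $y=\Gamma\beta^h/W'>1$ and $w_{t+h}=W'W_{\tau'}$, where $\tau'=\tau(y)\wedge(K-h)$. By the martingale property and Lemma 3.1,
$$\mathbb E_\mu[W_{\tau(\Gamma)}W_{\tau'}]=\mathbb E_\mu W^2_{\tau(\Gamma)\wedge\tau'}\le\mathbb E_\mu W_{\tau(y)}^2\le(\omega y)^{1-\theta}.$$
This event therefore contributes at most $(\omega\Gamma\beta^h)^{1-\theta}\,\mathbb E_\mu (W')^\theta$. Jensen's inequality gives $\mathbb E_\mu(W')^\theta\le1$, which proves (3.6).

*Covariances at lags $h\ge K$.* The function $g(s)=\mathbb E_\mu[Z_{t+h}\mid S_{t+h-K+1}=s]$ takes values in $[0,1]$. Given the history up to $S_{t+1}$, the mean of $Z_{t+h}$ is $(P_\mu^{h-K}g)(S_{t+1})$, which varies by at most $\beta^{h-K}$. Since $Z_t\ge0$ and $\mathbb E_\mu Z_t\le1$, the covariance is at most $\beta^{h-K}$.

Summing over lags gives $\operatorname{Var}\tilde V\le c(K+\Gamma^{1-\theta})/T$ for $T\ge2K$. We have $T=\Gamma^{1+\theta}$ and $K=O(\Gamma^{1-\theta})$, so the variance is $O(\Gamma^{-2\theta})$. Together with (3.5), this bounds the risk by a constant times $\Gamma^{-\theta}=T^{-1/\kappa^\circ}$. ∎

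## 4 Lower Bounds

### 4.1 Hiding a Bonus

Both lower bounds add a hidden memory to a model $\mathcal P$ with noisy binary rewards. The memory takes finitely many values and evolves as
$$H_{t+1}=\Phi(H_t,S_t,A_t,S_{t+1},\xi_{t+1}),$$
where the $\xi_t$ are unobserved i.i.d. coins. A function of the memory, $B_t=B(H_t)\in\{0,1\}$, marks the times at which a bonus is paid. Let $\mathcal P^+$ be the hidden extension with Bernoulli rewards of mean $r(S_t,A_t)+\epsilon_0B_t$. The state $S_1$ has the same law as in $\mathcal P$, and the law of $H_1$ given $S_1$ is arbitrary.

Let $H'_t$ be a second copy of the memory, driven by the same states and actions but by independent coins, and let $B'_t=B(H'_t)$. The next lemma combines the second-moment method for mixtures (Ingster and Suslina, 2003) with the argument of Khas'minskii (1959).

**Lemma 4.1.** *Let $\bar n\ge1$, and suppose that $\sum_{t\le T}\mathbb E_\mu[B_tB'_t]\le\bar n$ from every initial value of $(S_1,H_1,H'_1)$. Put*
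$$v_0=\min_{s,a}r(s,a)(1-r(s,a)),\qquad \epsilon_0=v_0/\sqrt{2\bar n}.$$
*Suppose $\mathcal P^+$ satisfies Assumption 2.2, and let $q$ be the stationary probability of $B_t=1$ under $\pi$. Then*
$$\mathcal R_T(\{\mathcal P,\mathcal P^+\})\ge\epsilon_0q/4 .$$

*Proof.* The rewards of $\mathcal P^+$ are well defined because $\epsilon_0\le v_0\le 1-r(s,a)$. Reveal the states $S_t$ to the estimator, which can only lower the risk. States and actions have the same law in both models. With $r_t=r(S_t,A_t)$, the likelihood ratio of $\mathcal P^+$ to $\mathcal P$ is
$$\mathcal L=\mathbb E_{H_1,\xi}\prod_{t\le T}\Big(1+\frac{\epsilon_0B_t(R_t-r_t)}{r_t(1-r_t)}\Big),$$
where the average is conditional on the states and actions. Square this expression and integrate over the rewards under $\mathcal P$:
$$\mathbb E\mathcal L^2=\mathbb E_\mu\prod_{t\le T}\Big(1+\frac{\epsilon_0^2B_tB'_t}{r_t(1-r_t)}\Big)\le\sum_{j\ge0}\Big(\frac{\epsilon_0^2}{v_0}\Big)^j\sum_{t_1<\dots<t_j\le T}\mathbb E_\mu\prod_{i\le j}B_{t_i}B'_{t_i}.$$
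The process $(S_t,H_t,H'_t)$ is a time-homogeneous Markov chain. Conditioning successively at $t_{j-1},\dots,t_1$ bounds the inner sum by $\bar n^j$. Since $\epsilon_0^2\bar n/v_0\le1/2$, we obtain $\mathbb E\mathcal L^2\le2$. The total variation distance between the two laws is therefore at most $\frac12(\mathbb E\mathcal L^2-1)^{1/2}\le\frac12$.

The values of the two models differ by $\epsilon_0q$. Under one of them, any estimator thus errs by at least $\epsilon_0q/2$ with probability at least $1/4$. ∎

### 4.2 Lower Bound under Mixing of the Target Policy

Let $\mathcal P$ and $\kappa'$ be as in Theorem 2.1(ii), and fix a state $s_0$. An *$m$-loop* is a state–action path of $m$ steps from $s_0$ to $s_0$. For a set $G$ of $m$-loops, let $\mathbb P_\nu(G)$ be its probability under the policy $\nu$, starting from $s_0$.

**Lemma 4.2 (Choice of loops).** *There are an integer $m$, a set $G$ of $m$-loops and $\sigma\in(0,1]$ such that*
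$$0<p:=\sigma\,\mathbb P_\pi(G)<\beta^m,\qquad p':=\sigma^2\,\mathbb P_\mu(G)\le p^{\kappa'}.$$

The proof is in Appendix A.1. The set $G$ consists of loops that are typical for the tilted matrix $Q_\alpha$, where $\alpha$ is the minimizer in (2.1).

We now define the memory. Let the coins $\xi_t$ be Bernoulli$(\sigma)$. Call time $t$ a *success* if $(S_{t-m},A_{t-m},\dots,S_t)\in G$ and $\xi_t=1$. For an integer $N\ge1$, let
$$N_t=\begin{cases}\min\{N,\ N_{t-m}+1\}&\text{if $t$ is a success},\\0&\text{otherwise},\end{cases}\qquad B_t=\mathbb 1\{N_t=N\}.$$
The memory $H_t$ consists of the last $m$ state–action pairs and the counters $N_{t-m+1},\dots,N_t$. Its initial value supplies the terms that precede the initial time.

Suppose the $jm$ steps before $t$ all occur after the initial time, where $j\ge1$. By the Markov property,
$$\mathbb P_\pi\big(t,\,t-m,\dots,t-(j-1)m\text{ are all successes}\big)=\mathbb P_\pi(S_{t-jm}=s_0)\,p^j.\tag{4.1}$$
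Likewise, under $\mu$, these times are all successes for both copies of the memory with probability at most $(p')^j$.

**Lemma 4.3 (The memory preserves the mixing rate).** *The extended model satisfies Assumption 2.2 with a constant $C$ that does not depend on $N$.*

The proof is in Appendix A.2.

**Proof of Theorem 2.1(ii).** If $\mathcal P$ does not have noisy binary rewards, replace its rewards by independent fair coin flips. This changes neither $\kappa$ nor the class of hidden extensions.

Let $N$ be the least positive integer with $Tp^{\kappa'N}\le1$. If $B_t=1$, then the most recent $\min\{N,\lfloor(t-1)/m\rfloor\}$ of the times $t,t-m,\dots$ are successes. Hence, from any initial value,
$$\sum_{t\le T}\mathbb E_\mu[B_tB'_t]\le T(p')^N+\frac m{1-p'}\le1+\frac m{1-p'}=:\bar n .$$
This bound does not depend on $T$. By (4.1) and the choice of $N$,
$$q=d_\pi(s_0)\,p^N\ge d_\pi(s_0)\,p\,T^{-1/\kappa'},$$
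and $d_\pi(s_0)>0$ by irreducibility. By Lemma 4.3, both $\mathcal P$ and $\mathcal P^+$ belong to $\mathfrak E(\mathcal P,C)$ for a constant $C$ independent of $T$. Lemma 4.1 completes the proof. ∎

### 4.3 Lower Bounds When Every Policy Contracts

We use the notation $\theta,\omega,\Gamma$ of Section 3.2.

**Proof of the minimax lower bound in Theorem 2.2.** Let $\mathcal P$ have one state and rewards that are fair coin flips. The memory is a list of at most $K'$ past ratios, with $K'$ chosen below. At each step, the list is erased with probability $1-\beta$. Otherwise the current ratio is added, and the oldest entry is dropped if necessary.

Every row of every transition matrix puts mass at least $1-\beta$ on the empty list, so Assumption 2.3 holds. Set $B_t=1$ if, for some $k$, the list has at least $k$ entries and the product of the $k$ most recent ones is at least $\Gamma\beta^k$.

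Let $\tau^*=\min\{k:\Psi_k\ge\Gamma\}\le\infty$, computed from an infinite i.i.d. sequence of ratios. In stationarity, the bonus is paid exactly when $\tau^*\le K'$ for the preceding ratios and no erasure occurred in the last $\tau^*$ steps.

Let $\tilde{\mathbb P}$ be the i.i.d. law of the ratios with one-step density $\beta(\rho/\beta)^\theta$ relative to their law under $\pi$. The logarithm of this density has nonnegative mean under $\tilde{\mathbb P}$, because that mean is a Kullback–Leibler divergence. Hence $\log(\rho/\beta)$ has positive mean, and $\tilde{\mathbb P}(\tau^*<\infty)=1$. Choose $K'$ with $\tilde{\mathbb P}(\tau^*\le K')\ge1/2$. Since $\Psi_{\tau^*}\le\omega\Gamma$,
$$q=\mathbb E_\pi[\beta^{\tau^*};\,\tau^*\le K']=\tilde{\mathbb E}[\Psi_{\tau^*}^{-\theta};\,\tau^*\le K']\ge\tfrac12(\omega\Gamma)^{-\theta}.$$

Now suppose $B_tB'_t=1$. If the first passage occurs within $\rho_{t-1},\dots,\rho_1$, then neither list was erased in the last $\tau^*$ steps. Otherwise, neither list has been erased since time $1$. Therefore
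$$\mathbb E_\mu[B_tB'_t]\le\mathbb E_\mu[\beta^{2\tau^*};\,\tau^*<\infty]+\beta^{2(t-1)}.$$
On $\{\tau^*<\infty\}$ all the ratios involved are positive, so two changes of measure give
$$\mathbb E_\mu[\beta^{2\tau^*};\,\tau^*<\infty]=\mathbb E_\pi[\beta^{\tau^*}\Psi_{\tau^*}^{-1};\,\tau^*<\infty]=\tilde{\mathbb E}\,\Psi_{\tau^*}^{-1-\theta}\le\Gamma^{-1-\theta}=\frac1T .$$
Lemma 4.1 applies with $\bar n=1+(1-\beta^2)^{-1}$. It gives $\mathcal R_T(\mathfrak A)\ge c_1\Gamma^{-\theta}=c_1T^{-1/\kappa^\circ}$. ∎

**Proof of the fixed-window bound in Theorem 2.2.** Fix a window length $k$. If the rewards are independent fair coin flips, conditioning on the ratios shows that the variance of the estimator is at least $e^{kD_2}/(4T)$.

For the bias, take a model with a constant observation, and an action $a_0$ whose probabilities $\pi(a_0)$ and $\mu(a_0)$ differ at that observation. Let the hidden state be a list of the last $k$ actions, erased as above and started in stationarity. Pay reward $1$ exactly when the list is full and $A_{t-k}=a_0$. The window does not reweight $A_{t-k}$, so the absolute bias is $\beta^k|\pi(a_0)-\mu(a_0)|$.

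Both models are in $\mathfrak A$. The claim follows because, for every $k$,
$$\max\{e^{kD_2}/T,\ \beta^{2k}\}\ge T^{-2/(2+t_0D_2)}.\qquad∎$$

## Appendix A. Proof Details for Section 4

### A.1 Proof of Lemma 4.2

Put $L=1/t_0$ and $\Lambda(z)=\log\operatorname{spr}(Q_{1+z})$ for real $z$. These matrices are irreducible, so the Perron eigenvalue is simple and $\Lambda$ is differentiable. It is convex, being a limit of normalized log-moment generating functions. Also $\Lambda(0)=0$ and $\Lambda\ge0$ on $[0,\infty)$.

In this notation,
$$\kappa=1+\min_{0<z\le1}\frac{L+\Lambda(z)}{Lz}.$$
Let $z_*$ be a minimizer, and put $\gamma=\Lambda'(z_*)$ and $I=z_*\gamma-\Lambda(z_*)$. The first-order condition gives $I\le L$, with equality if $z_*<1$. It follows that
$$2L-I+\gamma=\kappa L.\tag{A.1}$$
Indeed, if $z_*=1$, both sides equal $2L+\Lambda(1)$. If $z_*<1$, then $\gamma=(L+\Lambda(z_*))/z_*$ and both sides equal $L+\gamma$.

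Let $\varphi>0$ be the right Perron eigenvector of $Q_{1+z_*}$. Define a tilted chain by
$$\tilde P(a,s'\mid s)=\pi(a\mid x(s))\,\rho(x(s),a)^{z_*}P(s'\mid s,a)\,\frac{\varphi(s')}{e^{\Lambda(z_*)}\varphi(s)}.$$
It has the same support as the target chain. It is therefore irreducible, and by Assumption 2.2 it is aperiodic. Start it at $s_0$, and let $W$ be the product of the first $m$ ratios. For each real $z$,
$$m^{-1}\log\tilde{\mathbb E}W^z\to\Lambda(z_*+z)-\Lambda(z_*).$$
Chernoff's bound then gives $m^{-1}\log W\to\gamma$ in probability.

Choose $\eta>0$ with $\kappa'(L+2\eta)\le\kappa L$. Let $G$ be the set of $m$-loops with $|\log W-m\gamma|\le m\eta$. As $m\to\infty$, $\tilde{\mathbb P}(G)$ tends to the stationary probability of $s_0$ in the tilted chain, which is positive.

On a loop the factors $\varphi$ cancel. For each loop in $G$,
$$\mathbb P_\pi(\text{loop})=e^{m\Lambda(z_*)}W^{-z_*}\,\tilde{\mathbb P}(\text{loop}),\qquad \mathbb P_\mu(\text{loop})=W^{-1}\,\mathbb P_\pi(\text{loop}).$$
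Hence, for a sufficiently large $m$,
$$\mathbb P_\pi(G)\ge e^{-m(I+2\eta)},\qquad \mathbb P_\mu(G)\le e^{-m(\gamma-\eta)}\,\mathbb P_\pi(G).$$

Set $p=e^{-m(L+2\eta)}<\beta^m$ and $\sigma=p/\mathbb P_\pi(G)$. Then $\sigma\le e^{-m(L-I)}\le1$. By (A.1),
$$p'\le\sigma p\,e^{-m(\gamma-\eta)}\le e^{-m(2L-I+\gamma+\eta)}\le e^{-m\kappa L}\le p^{\kappa'}.\qquad∎$$

### A.2 Proof of Lemma 4.3

Let $C_0$ be the constant in Assumption 2.2 for $\mathcal P$. Run the extended chain under $\pi$ from time $0$ to time $k$. We may assume $k\ge2m$, since otherwise $1\le\beta^{k-2m}$. Put $j_*=\lfloor k/m\rfloor-1$.

For $1\le j\le j_*$, let $F_j$ be the following event: for every $t\in\{k-m+1,\dots,k\}$, at least one of the times $t,t-m,\dots,t-(j-1)m$ is not a success. Let $F_0=\emptyset$. These events increase with $j$.

The event $F_j$ is determined by the states, actions and coins from time $k-(j+1)m$ onward. On $F_j$, so is the extended state $(S_k,H_k)$, because each counter has been reset during that period. By (4.1) and a union bound over the $m$ values of $t$,
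$$\mathbb P_\pi\big(F_{j-1}^c\mid S_{k-(j+1)m}\big)\le mp^{j-1},\qquad \mathbb P_\pi(F_{j_*}^c)\le mp^{j_*}.$$

Let $f$ be a function of the extended state with values in $[0,1]$. By the Markov property of the original chain,
$$\mathbb E_\pi\big[f(S_k,H_k);\,F_j\setminus F_{j-1}\big]=\mathbb E_\pi\, g_j(S_{k-(j+1)m}),$$
where $0\le g_j\le mp^{j-1}$ and $g_j$ does not depend on the initial state. The values of $\mathbb E_\pi f(S_k,H_k)$ from two initial states therefore differ by at most
$$\sum_{j=1}^{j_*}mp^{j-1}C_0\beta^{k-(j+1)m}+mp^{j_*}\le m\beta^{-2m}\Big(\frac{C_0}{1-p\beta^{-m}}+1\Big)\beta^k,$$
where we used $p<\beta^m$. The constant does not involve $N$. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 2.1.** Successive conditioning gives
$$M_\alpha(k)\le\exp\big((\alpha-1)k\max_xD_\alpha(x)\big)$$
in every model. So (3.4) holds with $C'=1$ and exponent $\bar\kappa$, which proves the upper bound.

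For the lower bound, let $L=1/t_0$ and $\Lambda_x(z)=zD_{1+z}(x)$, with $\Lambda_x(0)=0$. For a distribution $w$ on $\mathcal X$ and $z\in[0,1]$, put
$$F(w,z)=L+\sum_xw_x\Lambda_x(z)-(\bar\kappa-1)Lz .$$
This function is continuous, linear in $w$ and convex in $z$. By the definition of $\bar\kappa$, we have $\max_wF(w,z)\ge0$ for every $z$. The minimax theorem gives a single $w$ with $F(w,z)\ge0$ for all $z$.

Let $\mathcal P$ have the support of $w$ as its state space, with the state fully observed and drawn afresh from $w$ at each step. This model is irreducible and satisfies Assumption 2.2. The matrix $Q_{1+z}$ has rank one, and
$$\log\operatorname{spr}(Q_{1+z})=\log\sum_xw_xe^{\Lambda_x(z)}\ge\sum_xw_x\Lambda_x(z).$$
Hence $\kappa(\mathcal P)\ge\bar\kappa$, and Theorem 2.1(ii) applies.

Finally, $\bar\kappa\le2+t_0\max_xD_2(x)\le2+t_0\zeta$. Equality throughout requires $\sum_a\pi(a\mid x)\rho(x,a)=e^\zeta$ for some $x$, so all ratios at that $x$ lie in $\{0,e^\zeta\}$. Conversely, at such an $x$ we have $D_\alpha(x)=\zeta$ for every $\alpha$, which gives $\bar\kappa=2+t_0\zeta$. ∎

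**Proof of Corollary 2.2.** The upper bound holds because $\mathfrak H\subset\mathfrak M(1)$.

For the lower bound, use the construction of Section 4.3 with the observation fixed at a maximizer $x$ of $\mathrm{KL}(x)$, and start the memory in stationarity. Both models then belong to $\mathfrak H$. The resulting exponent is $2+t_0D_{\alpha^\circ}(x)\ge2+t_0\overline{\mathrm{KL}}$.

Each $\Lambda_x$ is smooth, with $\Lambda_x(0)=0$ and $\Lambda_x'(0)=\mathrm{KL}(x)$. Hence $\max_xD_{1+z}(x)\le\overline{\mathrm{KL}}+cz$ on $(0,1]$, where $c$ depends only on the policies. For $t_0\ge1$, the choice $z=t_0^{-1/2}$ gives
$$2+t_0\overline{\mathrm{KL}}\le\bar\kappa\le t_0\overline{\mathrm{KL}}+1+(1+c)\sqrt{t_0}.\qquad∎$$
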